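# A Short Proof of the Corrected Convergence Rate of Doubly Greedy Primal-Dual Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Lei, Yen, Wu, Dhillon and Ravikumar (2017) for Doubly Greedy Primal-Dual Coordinate Descent (DGPD). The theorem cannot be proved as printed, because a least-squares problem with one feature refutes it. Its iteration bound is missing a factor $m$, the number of dual coordinates that differ from their optimal values. We give a short proof of the corrected theorem, with the original step size and error measure, and show that the corrected bound is tight up to a constant. It holds for every smooth convex loss when the dual coordinate with the largest gap is selected. For the original Gauss-Southwell selection we obtain the same order for the squared and smooth hinge losses, and a slower linear rate for all other losses.

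## 1. Introduction

Many linear models are trained by solving

$$\min_{x\in\mathbb R^d}\Big\{P(x)=\frac1n\sum_{k=1}^n\phi_k(a_k^\top x)+g(x)\Big\},\tag{1}$$

with samples $a_k\in\mathbb R^d$, convex losses $\phi_k$ and a convex regularizer $g$. Least squares, logistic regression and smoothed support vector machines all have this form. The choice $g(x)=\frac\mu2\|x\|^2+\lambda\|x\|_1$ encourages sparse solutions.

Lei et al. (2017) designed DGPD to take advantage of this sparsity. Their main result, Theorem 4.2 of their paper, bounds the number of iterations in terms of the primal sparsity and the conditioning alone. We show that this bound is false, determine the right one, and prove it by a simpler argument.

Section 2 recalls the published claim and summarizes our results. Section 3 describes the algorithm. Section 4 proves the corrected theorem, and then treats lower bounds and the Gauss-Southwell rule.

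## 2. Formulation and related work

**Notations:** The matrix $A$ has rows $a_k^\top$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $R=\max_k\|a_k\|$.

**Assumptions:**

- $g(x)=\sum_j g_j(x_j)$, where each $g_j:\mathbb R\to\mathbb R$ is $\mu$-strongly convex. This includes $\ell_1+\ell_2$ regularization.
- Each $\phi_k$ is convex with a $\frac1\gamma$-Lipschitz derivative. Its conjugate $\phi_k^*$ is therefore $\gamma$-strongly convex, though it may be nonsmooth or take the value $+\infty$.
- Each $\phi_k^*(0)$ is finite, that is, the losses are bounded below. Lei et al. (2017) need this implicitly, since their initial error is otherwise undefined.

### 2.1. Primal, dual and primal-dual formulations

The saddle function and the dual objective of (1) are

$$\mathcal L(x,y)=g(x)+\frac1n y^\top Ax-\frac1n\sum_{k=1}^n\phi_k^*(y_k),\qquad D(y)=\min_x\mathcal L(x,y).\tag{2}$$

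Let $\bar x(y)$ be the unique minimizer in (2). The function $D$ is closed and strongly concave, so it has a unique maximizer $y^*$. Put $D^*=D(y^*)$. Following Zhang & Xiao (2014), the condition number is $\kappa=R^2/(\mu\gamma)$.

### 2.2. Related work

Lei et al. (2017) measure progress by the sum $\Delta^{(t)}$ of a primal and a dual gap (Definition 4.1 below). They claim that if $\|x^{(t)}-\bar x(y^{(t)})\|_0\le s$, then

$$\Delta^{(t+1)}\le\frac{2n}{2n+\eta\gamma}\,\Delta^{(t)}\qquad\text{for step sizes}\quad\eta\le\frac{2n^2\mu}{s(5R^2+n\gamma\mu)}.\tag{3}$$

From this they conclude that $\mathcal O(s(1+\kappa/n)\log\frac1\epsilon)$ iterations suffice. Their argument combines three lemmas proved in an appendix. Two of these involve the dual gradient at $\bar x(y^{(t)})$, while the algorithm uses the gradient at $x^{(t)}$, and both carry an error term for the difference. Lei et al. (2019) follow the same plan for a block Frank-Wolfe method. We know of no earlier correction of (3).

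The potential $\Delta$ goes back to the analysis of ADMM by Hong & Luo (2017), as does the strategy of bounding its size and its decrease separately. Yang et al. (2020) use a weighted version for smooth minimax problems.

Coordinate-wise duality gaps appear in the analysis of Shalev-Shwartz & Zhang (2013), and Dünner et al. (2017) select the coordinates with the largest gaps. Nutini et al. (2015) observe that a single Gauss-Southwell step can make little progress on a composite problem. Karimireddy et al. (2019) overcome this for box constraints by counting good and bad steps, an idea we borrow in Theorem 4.5(b).

This leaves the question: *what rate does DGPD actually have, and can it be proved without comparing the two dual gradients?*

### 2.3. Our Contribution

**Theorem 2.1. Main result (informal).** *The claim (3) is false. If in addition $\|y^{(t)}-y^*\|_0\le m$, which always holds with $m=n$, then DGPD with the largest step size in (3) satisfies the corrected bounds of Table 1.*

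*Table 1. Iterations needed to reach $\Delta^{(t)}\le\epsilon$, in units of $s(1+\kappa/n)\log(\Delta^{(0)}/\epsilon)$.*

| Dual selection | Losses | Iterations | Reference |
|---|---|---|---|
| Gauss-Southwell | all | $\mathcal O(1)$ claimed, false | Proposition 4.3 |
| largest gap | all | $\mathcal O(m)$ | Theorem 4.2 |
| Gauss-Southwell | squared, smooth hinge | $\mathcal O(m)$ | Theorem 4.5(a), (b) |
| Gauss-Southwell | all | $\mathcal O(mn^2)$ | Theorem 4.5(c) |
| any | squared, worst case | $\Omega(m)$ | Proposition 4.4 |

These upper bounds are weaker than the printed claim, and the factor $m$ cannot be avoided. We do not claim that the additional factor $n^2$ in the fourth row is necessary.

The simplification comes from the inequality $D^*\le\mathcal L(x^{(t)},y^*)$. It bounds the dual gap through $\mathcal L(x^{(t)},\cdot)$, which is separable and is the very function that the dual step increases. As a result, the proof of Theorem 4.2 differentiates neither $D$ nor $\phi_k^*$, and it has a single error term. The same inequality shows where $m$ enters. We use no lemma from the papers above.

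## 3. The Doubly Greedy Primal-Dual (DGPD) Coordinate Descent method

**Algorithm 1** (Lei et al., 2017). Start from $x^{(0)}=0$ and $y^{(0)}=0$. For $t=1,2,\dots$, perform the following two updates.

**Primal Update.** Obtain $x^{(t)}$ from $x^{(t-1)}$ by resetting one coordinate to its value in $\bar x(y^{(t-1)})$. Choose the coordinate that lowers $\mathcal L(\cdot,y^{(t-1)})$ the most.

**Dual Update.** Put $\ell_k(\beta)=\frac1n\big(\beta\,a_k^\top x^{(t)}-\phi_k^*(\beta)\big)$, so that $\mathcal L(x^{(t)},y)=g(x^{(t)})+\sum_k\ell_k(y_k)$. Select an index $i$, keep the other coordinates, and set

$$y_i^{(t)}=\arg\max_\beta\Big\{\ell_i(\beta)-\frac1{2\eta}\big(\beta-y_i^{(t-1)}\big)^2\Big\}.\tag{4}$$

We consider two ways of selecting $i$.

- The *Gauss-Southwell rule* of the original paper maximizes $r_k=|\ell_k'(y_k^{(t-1)})|$. Where $\ell_k$ is not differentiable, $r_k$ is the least absolute value of a supergradient, or $+\infty$ if there is none.
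- The *gap rule*, which mirrors the primal selection, maximizes
$$Q_k=\max_\beta\ell_k(\beta)-\ell_k\big(y_k^{(t-1)}\big).\tag{5}$$

The two rules coincide for the squared loss. Since $\max\ell_k=\frac1n\phi_k(a_k^\top x^{(t)})$, either rule gives an iteration with $\mathcal O(n+d)$ scalar operations when $Ax$ and $A^\top y$ are maintained.

The original pseudocode is inconsistent in some factors of $1/n$ and some time indices, and the original Definition 4.1 interchanges min and max. We follow the conventions of the original analysis, which agree with (2). Our counterexample does not depend on how the dual update is read.

## 4. Convergence Analysis

**Definition 4.1.** *The primal gap, dual gap and sub-optimality at iteration $t$ are*

$$\Delta_p^{(t)}=\mathcal L(x^{(t+1)},y^{(t)})-D(y^{(t)}),\qquad\Delta_d^{(t)}=D^*-D(y^{(t)}),\qquad\Delta^{(t)}=\Delta_p^{(t)}+\Delta_d^{(t)}.$$

Both gaps are nonnegative.

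**Theorem 4.2.** *Fix $t\ge1$. Let $s,m\ge1$ satisfy $\|x^{(t)}-\bar x(y^{(t)})\|_0\le s$ and $\|y^{(t-1)}-y^*\|_0\le m$. Suppose that iteration $t$ uses a step size*

$$0<\eta\le\frac{2n^2\mu}{s(5R^2+n\gamma\mu)}\tag{6}$$

*and selects an index with $Q_i\ge\theta\max_kQ_k$, where $0\le\theta\le1$. Then*

$$\Delta^{(t)}\le\frac{4mn}{4mn+\theta\eta\gamma}\,\Delta^{(t-1)}.\tag{7}$$

*The gap rule has $\theta=1$. With that rule, if $s$ and $m$ are valid for all $t$ and equality holds in (6), then $\Delta^{(T)}\le\epsilon$ whenever*

$$T\ge3sm\Big(1+\frac{5\kappa}n\Big)\log\frac{\Delta^{(0)}}\epsilon.$$

**Proof.** Write $x=x^{(t)}$, $x'=x^{(t+1)}$, $y=y^{(t-1)}$, $y'=y^{(t)}$, $\bar x=\bar x(y')$ and $\delta=y_i'-y_i$. Set

$$F=\mathcal L(x,y')-\mathcal L(x',y'),\qquad G=\mathcal L(x,y')-\mathcal L(x,y),\qquad p=\mathcal L(x,y')-D(y').$$

Thus $F$ and $G$ are the gains of the primal and dual steps, and $p$ is the primal gap between those steps. Also put $E=\delta^2/\eta$ and $\tau=\eta\gamma/n$. Condition (6) becomes

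$$\frac{5\eta R^2}{2n^2\mu}+\frac\tau2\le\frac1s,\qquad\text{and in particular }\tau\le2.\tag{8}$$

- **Primal-Dual Progress.** By definition, $\Delta^{(t-1)}-\Delta^{(t)}=F-G+2\big(D(y')-D(y)\big)$. Moreover,
$$D(y')-D(y)\ge\mathcal L(\bar x,y')-\mathcal L(\bar x,y)=G-\frac\delta n a_i^\top(x-\bar x).$$
Hence
$$\Delta^{(t-1)}-\Delta^{(t)}\ge F+G-\frac{2R}n|\delta|\,\|x-\bar x\|.\tag{9}$$

- **Primal Progress.** Since $\mathcal L(\cdot,y')$ is separable, $p$ is the sum of at most $s$ nonzero single-coordinate gains, and $F$ is the largest gain. Together with strong convexity, this gives
$$\frac\mu2\|x-\bar x\|^2\le p\le sF.\tag{10}$$

- **Dual Progress.** By (4), $\delta/\eta$ is a supergradient at $y_i'$ of the $\frac\tau\eta$-strongly concave function $\ell_i$. So for every $\beta$,
$$\ell_i(\beta)\le\ell_i(y_i')+\frac\delta\eta(\beta-y_i')-\frac\tau{2\eta}(\beta-y_i')^2.\tag{11}$$
Note that $G=\ell_i(y_i')-\ell_i(y_i)$. Taking $\beta=y_i$, and then maximizing over $\beta$, gives respectively
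$$G\ge\Big(1+\frac\tau2\Big)E,\qquad Q_i\le H:=G+\frac E{2\tau}.\tag{12}$$

We now combine these bounds. By the AM-GM inequality, followed by (10) and (8),

$$\frac{2R}n|\delta|\,\|x-\bar x\|\le\frac45E+\frac{5\eta R^2}{4n^2}\|x-\bar x\|^2\le\frac45E+F-\frac\tau2p.$$

Since $(1-\frac\tau4)(1+\frac\tau2)\ge1$ for $0\le\tau\le2$, (12) gives $G-\frac\tau4H=(1-\frac\tau4)G-\frac18E\ge\frac45E$. Substituting both estimates into (9),

$$\Delta^{(t-1)}-\Delta^{(t)}\ge\frac\tau4\,(2p+H).\tag{13}$$

On the other hand, $y$ and $y^*$ differ in at most $m$ coordinates, so $D^*\le\mathcal L(x,y^*)\le\mathcal L(x,y)+m\max_kQ_k$. Since $F,G\ge0$,

$$\Delta^{(t)}\le(p-F)+\big(p-G+m\max_kQ_k\big)\le2p+m\max_kQ_k.\tag{14}$$

As $H\ge\theta\max_kQ_k$, inequalities (13) and (14) give $\Delta^{(t-1)}-\Delta^{(t)}\ge\frac{\theta\tau}{4m}\Delta^{(t)}$. This is (7).

For $\theta=1$, the factor in (7) is at most $\exp\big(-1/(1+4m/\tau)\big)$. Equality in (6) gives $4m/\tau=2sm(1+5\kappa/n)$, and the iteration bound follows. ∎

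### 4.1. Why the dual sparsity must appear

An iteration changes only one dual coordinate, so a dense dual solution cannot be approached in a number of iterations independent of $n$.

**Proposition 4.3.** *Let $d=1$, $a_k=1$, $\phi_k(u)=\frac12(u-3)^2$ and $g(x)=\frac12x^2+|x|$. Then $\mu=\gamma=R=\kappa=1$, and $s=1$ is valid. For every selection rule and step size,*

$$\Delta^{(0)}=\frac72,\qquad\Delta^{(t)}\ge\Delta_d^{(t)}\ge\frac72-\frac{9t}{2n}.$$

*Consequently, both (3) and the iteration bound derived from it are false.*

**Proof.** Here $\phi_k^*(\beta)=\frac12\beta^2+3\beta$, which vanishes at $0$ and is at least $-\frac92$. Direct evaluation gives $P(1)=D(-2,\dots,-2)=\frac72$, so $D^*=\frac72$ by weak duality. Also $x^{(1)}=0$ and $\mathcal L(0,0)=D(0)=0$, so $\Delta^{(0)}=\frac72$. The vector $y^{(t)}$ has at most $t$ nonzero entries, and therefore

$$D(y^{(t)})\le\mathcal L(0,y^{(t)})\le\frac{9t}{2n}.$$

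For $n=10$ and $\eta=40/3$, claim (3) gives $\Delta^{(1)}\le\frac35\cdot\frac72=2.1$, whereas $\Delta^{(1)}\ge3.05$. For general $n$, reaching $\Delta^{(t)}\le1$ takes at least $5n/9$ iterations, whereas the claimed number is bounded independently of $n$. ∎

The same argument applies to the active-set variant of Lei et al. (2017), which also adds at most one dual coordinate per iteration.

The example also locates a false step in the published proof. At $t=1$ we have $y_i^{(1)}\in[-3,0]$, so $x^{(1)}=\bar x(y^{(1)})=0$ when $n=10$. Their dual progress inequality (19) then asserts $\Delta_d^{(1)}\le\frac2n(y_i^{(1)}+3)^2\le1.8$, while in fact $\Delta_d^{(1)}\ge3.05$.

We next show that, at the prescribed step size, the bound of Theorem 4.2 is tight within a factor of 12.

**Proposition 4.4.** *Fix any $A$, $\mu$, $\gamma$, $s\ge1$ and $m\in\{1,\dots,n\}$, and take equality in (6). There is an $\ell_1+\ell_2$ regularized least-squares problem that satisfies both sparsity bounds and on which every selection rule needs at least $\frac14sm(1+5\kappa/n)\log(\Delta^{(0)}/\epsilon)$ iterations to reach $\Delta^{(T)}\le\epsilon$.*

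**Proof.** Take $\lambda\ge R/\gamma$ and $\phi_k(u)=(u-b_k)^2/(2\gamma)$, where $b_k=1$ for $k\le m$ and $b_k=0$ otherwise. On the box $\|y\|_\infty\le1/\gamma$ we have $\|A^\top y/n\|_\infty\le\lambda$, so $\bar x(y)=0$ and $D(y)=\mathcal L(0,y)$. The box contains the maximizer $-b/\gamma$ of $\mathcal L(0,\cdot)$, and $D\le\mathcal L(0,\cdot)$ everywhere. Hence $y^*=-b/\gamma$.

When $x^{(t)}=0$, update (4) divides $y_i-y_i^*$ by $1+\tau$. By induction, $y^{(t)}$ stays in the box, $x^{(t)}=0$, both sparsity bounds hold, and $\Delta^{(t)}=\frac\gamma{2n}\|y^{(t)}-y^*\|^2$. If coordinate $k$ is selected $T_k$ times in $T$ iterations, Jensen's inequality gives

$$\frac{\Delta^{(T)}}{\Delta^{(0)}}=\frac1m\sum_{k\le m}(1+\tau)^{-2T_k}\ge(1+\tau)^{-2T/m}\ge e^{-2\tau T/m}.$$

It remains to substitute $\tau=2/\big(s(1+5\kappa/n)\big)$. ∎

### 4.2. Analysis of the Gauss-Southwell rule

For general losses the original rule meets a second obstacle: it has no uniform one-step contraction, even when $n$ is fixed. Take $n=2$, $A=0$, $g=\frac12\|\cdot\|^2+\|\cdot\|_1$, and

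$$\phi_1(u)=\frac{(u-2)^2}{2\Gamma},\qquad\phi_2(u)=\frac{(u-1)^2}2,\qquad\Gamma\ge\gamma=1.$$

At the first iteration $(r_1,r_2)=(1,\frac12)$ and $(Q_1,Q_2)=(\frac1\Gamma,\frac14)$. The rule selects coordinate 1, so $\Delta^{(1)}\ge\frac14$, while $\Delta^{(0)}=\frac14+\frac1\Gamma$. The ratio tends to 1 as $\Gamma\to\infty$.

A guarantee for this rule must therefore restrict the loss or span several steps. Inequalities (13) and (14), which hold for any selected index, give both kinds.

**Theorem 4.5.** *Run Algorithm 1 with the Gauss-Southwell rule and a constant step size satisfying (6). Suppose that the sparsity bounds $s$ and $m$ of Theorem 4.2 hold for all $t$.*

*(a) If each $\phi_k^*$ is finite with a $\Gamma$-Lipschitz derivative, then (7) holds at every iteration with $\theta=\gamma/\Gamma$. For the squared loss, $\theta=1$.*

*(b) For the smooth hinge loss, given by $\phi_k^*(\beta)=b_k\beta+\frac\gamma2\beta^2$ on the domain $b_k\beta\in[-1,0]$ with $b_k=\pm1$,*

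$$\Delta^{(T)}\le\Big(\frac{4mn}{4mn+\eta\gamma}\Big)^{T/2}\Delta^{(0)}.$$

*(c) For arbitrary losses, let $N\le n$ be the number of distinct dual coordinates ever selected. Then for all $t\ge0$,*

$$\Delta^{(t+N+1)}\le\frac{14mnN}{14mnN+\eta\gamma}\,\Delta^{(t)}.$$

**Proof.** We keep the notation of the proof of Theorem 4.2. By (13), $\Delta^{(t)}$ never increases. Strong concavity and the selection rule give

$$Q_k\le\frac{nr_k^2}{2\gamma}\le\frac{nr_i^2}{2\gamma}\qquad\text{for all }k.\tag{15}$$

**(a)** The derivative of $\ell_i$ is $\frac\Gamma n$-Lipschitz, so $Q_i\ge nr_i^2/(2\Gamma)$. Now apply (15).

**(b)** Each $\ell_k$ is a quadratic with second derivative $-\gamma/n$, restricted to an interval of length one. Call a step *good* if $H\ge\max_kQ_k$. By (13) and (14), a good step satisfies (7) with $\theta=1$. Two kinds of step are good.

- *The step starts at an endpoint.* Then $Q_i=\max_{0\le u\le1}\big(r_iu-\frac\gamma{2n}u^2\big)$. Each $Q_k$ is at most the same expression with $r_k\le r_i$ in place of $r_i$. So $H\ge Q_i\ge Q_k$.
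- *The step ends in the interior.* Then the right side of (11) is the quadratic that defines $\ell_i$. So $H$ is the unconstrained maximum of that quadratic minus its value at $y_i$. This is at least $nr_i^2/(2\gamma)$, and (15) applies.

Any other step starts in the interior. All coordinates are initially at endpoints, so the coordinate in question was updated before. Its previous update ended in the interior and was good. This assigns a distinct earlier good step to every step that is not good. At least half of the first $T$ steps are therefore good.

**(c)** The primal step resets one coordinate of $x$ to that of $\bar x$. With (8) and (10), this gives

$$\frac{\eta R^2}{n^2}\|x'-x\|^2\le\frac{\eta R^2}{n^2}\|x-\bar x\|^2\le\frac45F.\tag{16}$$

Since $G\ge E$, inequality (9) then yields

$$\Delta^{(t-1)}-\Delta^{(t)}\ge E+F-2\sqrt{\tfrac45EF}\ge\frac{E+F}{10}.\tag{17}$$

Put $W=\Delta^{(t)}-\Delta^{(t+N+1)}$, and index $\delta,E,F,p$ by their iteration. Among iterations $t+1,\dots,t+N+1$, some coordinate $i$ is selected twice. Let $u<v$ be two successive selections of it in this range.

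At iteration $u$, the number $\delta_u/\eta$ is a supergradient of $\ell_i$ at $y_i^{(u)}=y_i^{(v-1)}$. Between iterations $u$ and $v$, the function $\ell_i$ changes by a linear function of slope $a_i^\top(x^{(v)}-x^{(u)})/n$. So at iteration $v$, by the triangle inequality and (16),

$$\sqrt\eta\,r_i\le\sqrt{E_u}+\sum_{w=u}^{v-1}\sqrt{F_w}.$$

The right side has at most $N+1$ terms, so Cauchy-Schwarz and (17) give $\eta r_i^2\le10(N+1)W$. By (15), $\max_kQ_k\le5(N+1)W/\tau$ at iteration $v$. By (13), $2p_v\le4W/\tau$. Finally, (14) gives

$$\Delta^{(t+N+1)}\le\Delta^{(v)}\le\frac{4+5m(N+1)}\tau\,W\le\frac{14mN}\tau\,W,$$

which rearranges to the claim. ∎

## References

Dünner, C., Parnell, T., and Jaggi, M. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1708.05357.

Hong, M. and Luo, Z.-Q. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming*, 162:165–199, 2017. arXiv:1208.3922 (2012).

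Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. Efficient greedy coordinate descent for composite problems. In *AISTATS*, 2019. arXiv:1810.06999.

Lei, Q., Yen, I. E.-H., Wu, C.-y., Dhillon, I. S., and Ravikumar, P. Doubly greedy primal-dual coordinate descent for sparse empirical risk minimization. In *ICML*, PMLR 70:2034–2042, 2017.

Lei, Q., Zhuo, J., Caramanis, C., Dhillon, I. S., and Dimakis, A. G. Primal-dual block Frank-Wolfe. arXiv:1906.02436, 2019.

Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M., and Koepke, H. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*, 2015. arXiv:1506.00552.

Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

Yang, J., Kiyavash, N., and He, N. Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621, 2020.

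Zhang, Y. and Xiao, L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. arXiv:1409.3257, 2014.
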